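# The Memory Staircase of Demand Confidence Intervals in Contextual Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices and customer contexts react to past sales, and this feedback can invalidate the classical Wald confidence interval for demand. We ask how much harm feedback can do with a given amount of memory. Suppose that over $T$ periods the seller and the market jointly carry $T^\gamma$ states, updated by arbitrary rules. We determine the limiting worst-case coverage of Wald's interval whenever $2\gamma$ is not an integer. It depends on the memory only through $k=\min\{d,\lfloor 2\gamma\rfloor\}$, where $d$ is the number of parameters. It equals the value of a Gaussian game in which the feedback observes $k$ directions of the score at a time. The main difficulty is to rule out every encoding of the past that is more efficient than $k$ counters, and we do so with a coupling inequality for finite-state processes. We then construct point-wise and uniform confidence intervals whose correction is of order $\sqrt k$ standard errors, with no dependence on $d$. This order is necessary, and we find its leading constant when the feedback is weak.

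## 1. Introduction

A seller who estimates demand from her own sales records is working with data that earlier sales have shaped. In contextual dynamic pricing, a customer with context $x_t$ is offered a price $p_t$ in each period $t=1,\dots,T$. The resulting demand is
$$d_t=f(p_t,x_t;\theta_0)+\xi_t,$$
where $\theta_0\in\mathbb R^d$ is unknown and $\xi_t$ is centered noise. At the end of the season, the seller wants a confidence interval for $f(p,x;\theta_0)$.

Wang, Chen, Chang and Ge (2020) distinguish two channels of feedback in this problem. Past sales affect the prices that are posted, and they also affect which customers arrive. They show by simulation that Wald's interval can then under-cover, and they propose to whiten all $d$ directions of the data. The market in their simulation is very simple. It keeps one counter, $z_{t+1}=z_t+\xi_t$, and sends a clipped copy of the counter as the next context. Over the season, this counter ranges over about $\sqrt T$ units.

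Their example raises two questions. How much can feedback distort inference with a given amount of memory? And is counting the most harmful use of that memory? A system with $T^{0.99}$ states cannot hold two such counters, but it could conceivably hold a good compressed version of them. We show that it can do no more harm than a system with $T^{0.51}$ states.

### 1.1 Our contribution: the exact cost of feedback memory

Let the feedback have $T^\gamma$ states, where $2\gamma$ is not an integer, and put $k=\min\{d,\lfloor2\gamma\rfloor\}$.

1. **The exact limit.** The worst case of any bounded continuous criterion of the score and the information converges to the value of a Gaussian game with $k$ probes (Theorem 1). So does the worst-case coverage of Wald's interval (Theorem 2). Both are step functions of $\gamma$ that can jump only at $\frac12,1,\frac32,\dots,\frac d2$.

2. **Valid intervals.** Widening the classical point-wise or uniform interval by $O(\sqrt k+\sqrt{\log(3/\alpha)})$ standard errors gives level $1-\alpha$ (Theorem 3). The constant depends only on the conditioning of the per-period information.

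3. **Sharpness.** Suppose that feedback can change the per-period information by a factor $1\pm\varepsilon$. For $k\le d-2$, the worst-case bias of Wald's statistic is $\frac23\varepsilon\sqrt k\,(1+O(\varepsilon))$. The smallest valid critical value is the same, up to an additive constant (Theorem 4).

The method also gives an exact memory–accuracy trade-off for data streams. A one-pass algorithm with $T^\gamma$ states can estimate the endpoint of a $d$-dimensional $\pm1$ random walk with mean squared error $(d-k+o(1))T$, and no better (Corollary 1).

### 1.2 Feedback systems in contextual dynamic pricing

Three kinds of feedback illustrate the scale.

**Reference prices and reputation tiers.** A reference price on a finite ladder, or a reputation with finitely many levels, has boundedly many states. This is level $k=0$.

**Counters and inventories.** The counter of Wang et al., stored to fixed precision and capped at $\sqrt T\log T$, is at level one. A pricing rule that reacts to $k$ integer inventories, each kept within $\sqrt T\log T$ of a planned path, is at level at most $k$.

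**Learning policies.** The seller's memory counts as well. A seller who refits the model to the full history is covered by the unrestricted level $k=d$.

### 1.3 Related works

Wald's interval is valid when the observed information is asymptotically deterministic (Lai and Wei 1982). Praharaj and Khamaru (2025) and Shen et al. (2026) develop this stability approach, and Bibaut and Kallus (2024) survey the area. For unrestricted designs, the error can be of order $\sqrt{d\log T}$ standard errors (Abbasi-Yadkori et al. 2011, Khamaru et al. 2021, Lattimore 2023). Deshpande et al. (2018) and Wang et al. (2020) respond by changing the estimator.

The closest statistical work is that of Lin et al. (2023). They bound the error by order $\sqrt{k\log T}$ standard errors when $k$ fixed coordinates of the covariate are adaptive and the others are i.i.d. In our setting every coordinate may be adaptive, $k$ is derived from the memory, and the worst case is identified exactly. In exchange, our results are asymptotic with $d$ fixed and require well-conditioned information. Russo and Zou (2016) bound selection bias by the information used in the selection. Their bound does not exploit the need to maintain that information online.

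In the streaming literature, Braverman, Garg and Woodruff (2020) proved that approximating one random walk takes $\Omega(\log T)$ bits and that approximating $d$ walks takes $\Omega(d\log T)$ bits. Braverman et al. (2024) treat several passes. These bounds leave the exponent of the number of states unspecified. Braverman, Garg and Zamir (2021) found a memory transition for detecting a coin bias of $T^{-1/3}$. The same exponent appears in the one-dimensional case of our Lemma 2.

That case is close to the "spread versus second moment" argument of Paterson et al. (2009). Florescu, Peres and Rácz (2018) study a related mass-moving problem on lattices. The multidimensional lemma was suggested by Krylov's occupation estimate for diffusions (Krylov 1980), although its proof is different. We also use Lindeberg's replacement method and the central limit theorem of Peng (2008).

### 1.4 Notations and paper organization

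Norms are Euclidean for vectors and spectral for matrices, and $[N]=\{1,\dots,N\}$. We write $\mathbb E_{t}$ for expectation given everything through period $t$. The vectors $G,G_1,G_2,\dots$ are independent $\mathcal N(0,I_d)$, and $z_\alpha$ is the upper $\alpha$-quantile of $\mathcal N(0,1)$. Projections are orthogonal. Constants $c,C$ may change between lines, but they never depend on $T$, $N$ or the feedback rules.

Sec. 2 lists the assumptions. Sec. 3 reviews Wald's interval and introduces the Gaussian game. Sec. 4 contains the main results, and Sec. 5 concludes. Routine proofs follow the references.

## 2. Models and Assumptions

The dimension $d$ and the parameter $\theta_0$ are fixed as $T\to\infty$.

### 2.1 Assumptions on the demand model

**(A1)** The feature map $\phi(p,x)\in\mathbb R^d$ is bounded. Demand is either linear, with $f=\langle\phi,\theta\rangle$ and $\mathcal N(0,1)$ noise, or logistic, with $d_t\in\{0,1\}$ and $f=1/(1+e^{-\langle\phi,\theta\rangle})$.

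In both models the score of period $t$ is $Y_t=\phi(p_t,x_t)\xi_t$. It is conditionally centered and has bounded conditional moments of every order. For a law $Q$ of $(p_t,x_t)$, let $\Sigma(Q)=\mathbb E_Q[Y_tY_t^\top]$ be the Fisher information of one period.

### 2.2 Assumptions on the feedback system

Fix any nonempty set $\mathcal Q$ of laws of $(p,x)$. It describes what the seller and the market can do in one period.

**(B1)** There is a state $M_t\in[N]$, with $M_0$ deterministic. Given the past, $(p_t,x_t)$ is drawn from a law $Q_t(M_{t-1})\in\mathcal Q$, and $d_t$ follows the demand model. The new state $M_t$ is a function of $(t,M_{t-1},p_t,x_t,d_t)$ and fresh randomness.

**(B2)** There are $0<\kappa\le K$ such that $\kappa I\preceq\Sigma\preceq KI$ for every $\Sigma$ in $\mathcal S:=\{\Sigma(Q):Q\in\mathcal Q\}$.

Let $\mathfrak M(T,N)$ be the class of such systems. Their rules may depend arbitrarily on $t$, $T$ and $\theta_0$, and the analyst sees neither the rules nor the states. Drawing the rules at random before the season does not change any worst case below.

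Assumption (B2) plays the role of Assumption (D1) of Wang et al. It does not make the total information converge.

Our running example is
$$\mathcal S_\varepsilon=\{\Sigma:(1-\varepsilon)I\preceq\Sigma\preceq(1+\varepsilon)I\},\qquad 0<\varepsilon\le\tfrac12 .$$
It arises, for instance, in the logistic model with $\theta_0=0$ when $\phi$ is $2\Sigma^{1/2}$ times a uniform sign vector.

## 3. Classical Wald's Intervals and a Gaussian Game

Let $\hat\theta$ be the maximum likelihood estimate and $\hat I_T$ the observed information. Put
$$\hat\sigma_{px}^2=\nabla_\theta f(p,x;\hat\theta)^\top\hat I_T^{-1}\nabla_\theta f(p,x;\hat\theta).$$
For a fixed pair with $\phi(p,x)\ne0$, Wald's statistic is
$$Z_T=\{f(p,x;\hat\theta)-f(p,x;\theta_0)\}/\hat\sigma_{px}.$$
Write $\Sigma_t=\Sigma(Q_t(M_{t-1}))$ and $v=\phi(p,x)/\|\phi(p,x)\|$, and define
$$S_t=\frac1{\sqrt T}\sum_{s\le t}Y_s,\qquad V_t=\frac1T\sum_{s\le t}\Sigma_s,\qquad b(V)=\frac{V^{-1}v}{\sqrt{v^\top V^{-1}v}} .$$
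The following standard lemma reduces the problem to the pair $(S_T,V_T)$.

**Lemma 1.** *Uniformly over all systems, with any number of states,*
$$\sqrt T(\hat\theta-\theta_0)=V_T^{-1}S_T+o_P(1),\quad \hat I_T/T=V_T+o_P(1),\quad Z_T=\langle b(V_T),S_T\rangle+o_P(1).$$

Feedback does harm by making $V_T$ depend on $S_T$. The next game limits how much of the score the feedback can see.

**The $k$-probe game.** There are $n$ rounds. In round $j$, a player uses her earlier readings to choose $\Sigma_j\in\mathcal S$ and a projection $P_j$ of rank $k$. Then $G_j$ is drawn, and she reads only $P_jG_j$. The outcome is
$$S=\frac1{\sqrt n}\sum_{j}\Sigma_j^{1/2}G_j,\qquad V=\frac1n\sum_{j}\Sigma_j,\qquad Z=\langle b(V),S\rangle .$$
The value of a criterion $h$ is $\mathcal E_k[h]=\sup\mathbb E\,h(S,V)$, where the supremum is over all $n$ and all strategies.

Define the observed part of the score and the covariance of the hidden part by
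$$O_j=\frac1{\sqrt n}\sum_{i\le j}\Sigma_i^{1/2}P_iG_i,\qquad R=\frac1n\sum_{j}\Sigma_j^{1/2}(I-P_j)\Sigma_j^{1/2}\preceq V .$$
The unread components can be generated from a separate Gaussian sequence. Hence, given all readings, $S-O_n\sim\mathcal N(0,R)$, and
$$\mathbb E\,h(S,V)=\mathbb E\,\bar h(O_n,V,R),\qquad \bar h(o,V,R):=\mathbb E_G\,h(o+R^{1/2}G,V).\tag{1}$$

**Example 1.** Take $\mathcal S=\mathcal S_\varepsilon$, $1\le k<d$ and $n=2$. In the first round, play $\Sigma_1=I$ with $P_1v=0$. Put $u=P_1G_1/\|P_1G_1\|$, and in the second round play $\Sigma_2=I-\varepsilon(vu^\top+uv^\top)$. Then
$$b(V)=\frac{v+\varepsilon u/2}{\sqrt{1-\varepsilon^2/4}}.$$
Given the first reading,
$$Z\sim\mathcal N\big(a\|P_1G_1\|,\,1-a^2\big),\qquad a=\varepsilon/\sqrt{8-2\varepsilon^2}.$$
The bias is of order $\varepsilon\sqrt k$. Replacing $u$ by $-u$ reverses the bias and leaves the law of $V$ unchanged. No recentering based on the observed information can therefore remove it.

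## 4. Main Results and Analysis

We use two conditions on the number of states $N=N_T$, for $k\in\{0,\dots,d\}$:

- **(U$_k$)** $N=o(T^{(k+1)/2})$, or $k=d$.
- **(L$_k$)** $N/T^{k/2}\to\infty$, or $k=0$.

**Theorem 1.** *Suppose the assumptions of Sec. 2 hold, and let $h$ be bounded and continuous.*

*(a) Under (U$_k$),* $\ \limsup_{T}\sup_{\mathfrak M(T,N)}\mathbb E\,h(S_T,V_T)\le\mathcal E_k[h]$.

*(b) Under (L$_k$),* $\ \liminf_{T}\sup_{\mathfrak M(T,N)}\mathbb E\,h(S_T,V_T)\ge\mathcal E_k[h]$.

Part (b) implements the probes by counters. The substance is part (a), which must cover every way of using the states.

Sec. 4.1 shows that a process with $o(T^{m/2})$ states cannot diffuse in $m$ directions at once. Sec. 4.2 uses this to extract $k$ probes from an arbitrary system. Sec. 4.3 proves the theorem, and Sec. 4.4 applies it to confidence intervals.

### 4.1 Analysis of finite-state processes

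**Lemma 2.** *Let $(M_t)_{t=0}^T$ be a possibly time-inhomogeneous Markov chain on $[N]$, with $M_0$ deterministic, and let $\Psi_t:[N]\to[-1,1]^m$. Put*
$$D_t=\Psi_t(M_t)-\mathbb E_{t-1}\Psi_t(M_t),\qquad B_t=\mathbb E_{t-1}\Psi_t(M_t)-\Psi_{t-1}(M_{t-1}),$$
$$\delta_t=\min_{\|e\|=1}\mathbb E_{t-1}|\langle e,D_t\rangle| .$$
*If $\sum_t\mathbb E\|B_t\|\le C_0$ and $\sum_t\mathbb E\|D_t\|^2\le C_0$, then*
$$\sum_{t=1}^T\mathbb E\,\delta_t\le C(m,C_0)\,(TN)^{1/(m+2)} .$$

The idea is to steer a copy of the chain toward a random target $U$ without changing its one-step laws. Given a state of probability $\pi$, the target is still uncertain on the scale $\pi^{1/m}$. A step from that state therefore gains about $\pi^{1/m}\delta_t$ in correlation with $U$, while the total gain is bounded.

*Proof of Lemma 2.* Let $\pi_t(a)=\Pr[M_{t-1}=a]$, and let $q_t(a,a')$ be the transition probabilities. Regard $\delta_t$ and $B_t$ as functions of $a$, and $D_t$ as a function of $(a,a')$.

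Let $U$ be uniform on $[0,1]^m$ and set $\tilde M_0=M_0$. We construct $\tilde M_t$ recursively so that $(\tilde M_{t-1},\tilde M_t)$ has the law of $(M_{t-1},M_t)$.

Fix $a$ with $\pi=\pi_t(a)>0$, and condition on $\tilde M_{t-1}=a$. Then $U$ has density at most $1/\pi$. Let $\mu$ be its vector of coordinate medians. The cube $\{\|u-\mu\|_\infty\le\pi^{1/m}/4\}$ has probability at most $2^{-m}\le\frac12$. Hence some coordinate $i$ satisfies
$$\mathbb E|U_i-\mu_i|\ge\pi^{1/m}/(8m).$$
Put $s(U)=\operatorname{sgn}(U_i-\mu_i)$ and $g=\mathbb E[Us(U)]$. Then $\mathbb E\,s(U)=0$ and $\|g\|\ge g_i\ge\pi^{1/m}/(8m)$.

Let $s'(a')$ be $\operatorname{sgn}\langle g,D_t(a,a')\rangle$ minus its mean under $q_t(a,\cdot)$. Given $U$, move to $\tilde M_t=a'$ with probability
$$q_t(a,a')\big\{1+\tfrac12s(U)s'(a')\big\}.$$
These numbers are nonnegative and sum to one. Their average over $U$ is $q_t(a,a')$, so the pair has the required law.

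Since $D_t(a,\cdot)$ is centered,
$$\mathbb E\big[\langle U,D_t(a,\tilde M_t)\rangle\mid\tilde M_{t-1}=a\big]=\frac12\sum_{a'}q_t(a,a')\,|\langle g,D_t(a,a')\rangle|\ge\frac{\pi^{1/m}\delta_t(a)}{16m}.$$
Along the copy, $\sum_t(D_t+B_t)=\Psi_T(\tilde M_T)-\Psi_0(\tilde M_0)$. Taking the inner product with $U$ and then expectations gives
$$\sum_{t,a}\pi_t(a)^{1+1/m}\delta_t(a)\le16m\,(2m+\sqrt m\,C_0).$$
We also have $\sum_{t,a}\pi_t(a)\delta_t(a)^2\le C_0$. Finally,
$$\pi\delta=(\pi^{1+1/m}\delta)^{\frac m{m+2}}\,(\pi\delta^2)^{\frac1{m+2}}\cdot1^{\frac1{m+2}} .$$
Hölder's inequality over the $TN$ pairs $(t,a)$ completes the proof. $\square$

### 4.2 Extracting the probes

Let $\eta_t=\Sigma_t^{-1/2}Y_t$, which has conditional mean zero and identity covariance. Given projections $P_t=P_t(M_{t-1})$, define
$$X_t=\Sigma_t^{1/2}P_t\eta_t,\qquad\Lambda_t=\Sigma_t^{1/2}(I-P_t)\Sigma_t^{1/2},$$
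$$O_T=\frac1{\sqrt T}\sum_tX_t,\qquad R_T=\frac1T\sum_t\Lambda_t .$$
A *trigonometric polynomial* is a real-valued finite linear combination of functions $e^{i\langle u,s\rangle+i\langle\lambda,V\rangle}$ of $(s,V)$. The next lemma says that every system approximately satisfies the identity (1) of the game.

**Lemma 3.** *Let $k<d$, let $h$ be a trigonometric polynomial, and let $r:[N]\to\mathbb R^d$. For each system in $\mathfrak M(T,N)$ there are rank-$k$ projections $P_t(a)$ such that*
$$\big|\mathbb E\,h(S_T-r(M_T),V_T)-\mathbb E\,\bar h(O_T-r(M_T),V_T,R_T)\big|\le C_h\Big(\frac N{T^{(k+1)/2}}\Big)^{\frac1{2k+6}} .$$
*The constant $C_h$ does not depend on $r$.*

Theorem 1 needs only $r=0$. The projections are chosen backward in time. In each state, they select the $k$ directions of the current score to which the future is most sensitive.

*Proof of Lemma 3.* **Step 1: choosing the projections.** For each frequency $(u,\lambda)$ of $h$, put
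$$\zeta_t^*=\frac{i\langle u,Y_t\rangle}{\sqrt T}+\frac{i\langle\lambda,\Sigma_t\rangle}T,\qquad \zeta_t=\frac{i\langle u,X_t\rangle}{\sqrt T}+\frac{i\langle\lambda,\Sigma_t\rangle}T-\frac{u^\top\Lambda_tu}{2T}.$$
Define
$$\psi_T(a)=e^{-i\langle u,r(a)\rangle},\qquad\psi_{t-1}(a)=\mathbb E[e^{\zeta_t}\psi_t(M_t)\mid M_{t-1}=a].$$
Then $|\psi_t|\le1$, and $\psi_t$ involves only $P_{t+1},\dots,P_T$.

Stack the real and imaginary parts for all frequencies into $\Psi_t:[N]\to[-1,1]^L$, padding with zeros so that $L\ge d$. Define $D_t$ and $B_t$ as in Lemma 2, and put
$$A_t=\mathbb E_{t-1}[D_t\eta_t^\top]\in\mathbb R^{L\times d},\qquad\omega_t=(\mathbb E_{t-1}\|D_t\|^2)^{1/2}.$$
The matrix $A_t$ is a function of $M_{t-1}$ and does not involve $P_1,\dots,P_t$. We may therefore let $P_t$ project onto its top $k$ right singular vectors. With $m=k+1$, this gives $\|A_t(I-P_t)\|=\sigma_m(A_t)$, the $m$-th singular value.

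**Step 2: the hypotheses of Lemma 2.** Both $\zeta_t^*$ and $\zeta_t$ have nonpositive real part. Also $\mathbb E_{t-1}X_tX_t^\top+\Lambda_t=\Sigma_t$. Taylor's formula therefore shows that $\mathbb E_{t-1}e^{\zeta_t^*}$ and $\mathbb E_{t-1}e^{\zeta_t}$ both equal
$$1+\frac{i\langle\lambda,\Sigma_t\rangle-\frac12u^\top\Sigma_tu}{T}+O(T^{-3/2}).\tag{2}$$
It also gives
$$e^{\zeta_t^*}-e^{\zeta_t}=\frac{i\langle(I-P_t)\Sigma_t^{1/2}u,\eta_t\rangle}{\sqrt T}+O\Big(\frac{1+\|\eta_t\|^2}T\Big).\tag{3}$$

Write $\psi_t(M_t)=\bar\psi_t+\Delta_t$, where $\bar\psi_t=\mathbb E_{t-1}\psi_t(M_t)$. Then
$$\psi_{t-1}(M_{t-1})=\bar\psi_t\,\mathbb E_{t-1}e^{\zeta_t}+\mathbb E_{t-1}[(e^{\zeta_t}-1)\Delta_t].$$
By (2) and Cauchy–Schwarz, $\|B_t\|\le C(T^{-1}+T^{-1/2}\omega_t)$. With $\Omega=\sum_t\mathbb E\,\omega_t^2$, it follows that $\sum_t\mathbb E\|B_t\|\le C(1+\sqrt\Omega)$.

On the other hand,
$$\mathbb E\,\omega_t^2=\mathbb E\|\Psi_t(M_t)\|^2-\mathbb E\|\Psi_{t-1}(M_{t-1})+B_t\|^2 .$$
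Summing over $t$ gives $\Omega\le C+C\sum_t\mathbb E\|B_t\|\le C(1+\sqrt\Omega)$. Hence
$$\Omega\le C,\qquad\sum_t\mathbb E\|B_t\|\le C,\qquad\sum_t\mathbb E\,\omega_t\le C\sqrt T.\tag{4}$$

**Step 3: the remaining singular value is small.** Let $W\in\mathbb R^{L\times m}$ hold the top $m$ left singular vectors of $A_t$, so that $A_tA_t^\top\succeq\sigma_m(A_t)^2WW^\top$.

By Cauchy–Binet, some set $J$ of $m$ rows has $|\det W_J|\ge\binom Lm^{-1/2}$. The singular values of $W_J$ are at most one, so the smallest is at least $\binom Lm^{-1/2}$. Thus, for every unit vector $e\in\mathbb R^J$,
$$\sigma_m(A_t)\le C\big\|\mathbb E_{t-1}[\langle e,D_{t,J}\rangle\eta_t]\big\|\le C\big(\mathbb E_{t-1}|\langle e,D_{t,J}\rangle|\big)^{1/2}\omega_t^{1/2}.$$
The last step uses Cauchy–Schwarz twice and the fourth moment of $\eta_t$.

Let $\delta_t^J$ be the quantity in Lemma 2 for the coordinates $J$ of $\Psi_t$. Minimizing over $e$ shows that
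$$\sigma_m(A_t)\le C\sum_{|J|=m}(\delta_t^J\omega_t)^{1/2}.$$
Apply Cauchy–Schwarz, (4) and Lemma 2 to each fixed $J$. This gives
$$\frac1{\sqrt T}\sum_t\mathbb E\,\sigma_m(A_t)\le C\Big(\frac{(TN)^{1/(m+2)}}{\sqrt T}\Big)^{1/2}=C\Big(\frac N{T^{m/2}}\Big)^{\frac1{2m+4}}.\tag{5}$$

**Step 4: replacement.** Let $H_t=\mathbb E[\exp(\sum_{s\le t}\zeta_s^*)\psi_t(M_t)]$. For the given frequency, $H_T$ and $H_0$ are the two expectations in the lemma. Moreover,
$$|H_t-H_{t-1}|\le\mathbb E\big|\mathbb E_{t-1}[(e^{\zeta_t^*}-e^{\zeta_t})(\bar\psi_t+\Delta_t)]\big| .$$
Use (2) for the term with $\bar\psi_t$ and (3) for the term with $\Delta_t$. The right side is then at most
$$C\,\mathbb E\big[T^{-3/2}+T^{-1/2}\sigma_m(A_t)+T^{-1}\omega_t\big].$$
By (4) and (5), the sum over $t$ is at most $CT^{-1/2}+C(N/T^{m/2})^{1/(2m+4)}$. The second term dominates because $N\ge1$. Summing over the frequencies finishes the proof. $\square$

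The streaming consequence follows from Lemma 3 alone. Its proof is deferred.

**Corollary 1.** *Let $Y_1,\dots,Y_T$ be independent and uniform on $\{\pm1\}^d$. Under (U$_k$) and (L$_k$), the infimum of $\mathbb E\|S_T-r(M_T)\|^2$ over one-pass algorithms with $N$ states and output maps $r$ converges to $d-k$.*

### 4.3 The limiting game

We use the following form of the central limit theorem under sublinear expectations.

**Fact (Peng 2008).** *Let $\mathcal P$ be a family of laws of pairs $(X,A)$ of random vectors. Suppose that $\mathbb EX=0$ under every law, and that moments of each order are bounded over $\mathcal P$. For a bounded Lipschitz function $g$, put $g_n=g$ and*
$$g_{j-1}(o,y)=\sup_{\mathcal P}\mathbb E\,g_j\big(o+X/\sqrt n,\ y+A/n\big).\tag{6}$$
*Then $g_0(0,0)$ converges as $n\to\infty$. The limit depends on $\mathcal P$ only through the function*
$$(H,\lambda)\mapsto\sup_{\mathcal P}\mathbb E\big[\tfrac12X^\top HX+\langle\lambda,A\rangle\big].$$

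*Proof of Theorem 1.* In every system and every game, $\mathbb E\|S\|^2\le dK$ and $\kappa I\preceq V\preceq KI$. By periodic extension and Fejér's theorem, $h$ can be approximated uniformly on any bounded part of this domain by trigonometric polynomials bounded by $\|h\|_\infty$. We may therefore assume that $h$ is a trigonometric polynomial.

Then $\bar h$ is bounded and Lipschitz for $R\succeq0$, and we extend it to all arguments with these properties. Take $g=\bar h$ and $y=(V,R)$ in (6).

Consider two families, both indexed by $Q\in\mathcal Q$ and a rank-$k$ projection $P$. With $\Sigma=\Sigma(Q)$, both have the deterministic component
$$A=\big(\Sigma,\ \Sigma^{1/2}(I-P)\Sigma^{1/2}\big).$$
In $\mathcal P_1$, take $X=\Sigma^{1/2}P\Sigma^{-1/2}Y$, where $Y$ is the score under $Q$. In $\mathcal P_2$, take $X=\Sigma^{1/2}PG$. The covariances agree, so the Fact gives a common limit $\ell$.

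**The recursion for $\mathcal P_2$ is the value of the $n$-round game.** By (1) and backward induction, no strategy earns more than $g_0(0,0)$.

For the reverse inequality, record each reading by its $k$ coordinates in an orthonormal basis of the range of $P_j$. Partition $\mathbb R^k$ into finitely many boxes, so that a standard Gaussian vector falls in a box of diameter at most $\tau$ with probability at least $1-\tau$.

Let the player remember only the boxes. She estimates her position $(o,y)$ by replacing each reading with a fixed point of its box. She then plays an action within $\tau$ of the supremum in (6) at the estimated position.

Except with probability $n\tau$, all her estimates are accurate to $C_n\tau$. The functions $g_j$ share the bound and the Lipschitz constant of $g$, so she earns at least $g_0(0,0)-C_n\tau$. Call such strategies *simple*. Letting $\tau\to0$ proves the claim, and in particular $\ell\le\mathcal E_k[h]$.

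**Part (a).** Use the projections of Lemma 3 with $r=0$, or $P_t=I$ if $k=d$. Uniformly over systems,
$$\mathbb E\,h(S_T,V_T)=\mathbb E\,\bar h(O_T,V_T,R_T)+o(1).$$
The conditional law of $(X_t,(\Sigma_t,\Lambda_t))$ always lies in $\mathcal P_1$. By backward induction, the expectation on the right is at most the value of (6) for $\mathcal P_1$ with $n=T$. This value tends to $\ell\le\mathcal E_k[h]$.

**Part (b).** It suffices to imitate a fixed simple strategy. Divide the season into $n$ blocks of $\lfloor T/n\rfloor$ periods. The leftover periods are negligible.

The system stores the boxes seen so far, which takes boundedly many states. Throughout block $j$ it uses one law $Q$ with $\Sigma(Q)=\Sigma_j$. It also accumulates the $k$ coordinates of $P_j\eta_t$ in $k$ counters, which are reset between blocks.

Each increment is rounded, randomly and without bias, to a multiple of $\tau_T$. The counters are capped at $\pm\sqrt T/\tau_T$. This uses at most $C(\sqrt T/\tau_T^2)^k$ states, which is at most $N$ for large $T$ if $\tau_T\to0$ slowly enough. When $k=0$, one state suffices.

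The accumulated rounding error of a counter has variance at most $T\tau_T^2$. By Kolmogorov's inequality, a cap is reached with probability $O(\tau_T^2)$. The counters therefore equal the true block sums up to $o_P(\sqrt T)$.

At the end of the block, the system stores the box containing $\sqrt{n/T}$ times its counter vector. Given the earlier boxes, the scores in a block are i.i.d. from one of finitely many laws. Box boundaries have Gaussian measure zero. Applying the central limit theorem block by block shows that $(S_T,V_T)$ converges in law to the outcome of the simple strategy. $\square$

### 4.4 Construction of confidence intervals

We need two auxiliary lemmas, whose proofs are deferred. The first lets us apply Theorem 1 to coverage events. The second bounds the observed part of the score.

**Lemma 4.** *For every $q\in\mathbb R$, with the supremum over systems having any number of states,*
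$$\lim_{\tau\to0}\limsup_{T\to\infty}\ \sup\Pr\big[|\langle b(V_T),S_T\rangle-q|\le\tau\big]=0 .$$

**Lemma 5.** *For every strategy in the $k$-probe game, $\mathbb E\|O_j\|^2\le Kkj/n$. Moreover, for every $u>0$,*
$$\Pr\big[\|O_j\|>\sqrt{Kj/n}\,(\sqrt k+\sqrt{2u})\big]\le e^{-u}.$$

Let $F_k(q)=\inf\Pr[|Z|\le q]$, where the infimum is over all $n$ and all strategies in the $k$-probe game. The next theorem identifies the worst-case coverage of Wald's interval at every critical value.

**Theorem 2.** *Under (U$_k$) and (L$_k$), $F_k$ is continuous, and for every $q\ge0$,*
$$\lim_{T\to\infty}\ \inf_{\mathfrak M(T,N)}\Pr\big[|f(p,x;\hat\theta)-f(p,x;\theta_0)|\le q\,\hat\sigma_{px}\big]=F_k(q).$$
*Hence $q_k(\alpha)=\min\{q:F_k(q)\ge1-\alpha\}$ is the smallest asymptotically valid critical value, and its worst-case coverage tends to exactly $1-\alpha$.*

*Proof of Theorem 2.* Choose continuous functions $h_\pm$ of $Z=\langle b(V),S\rangle$ with
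$$\mathbf 1\{|Z|>q+2\tau\}\le h_-\le\mathbf 1\{|Z|>q+\tau\},$$
$$\mathbf 1\{|Z|>q-\tau\}\le h_+\le\mathbf 1\{|Z|>q-2\tau\}.$$
By Lemma 1 and Theorem 1, every limit point of $\sup\Pr[|Z_T|>q]$ lies in $[\mathcal E_k[h_-],\mathcal E_k[h_+]]$. So does $1-F_k(q')$ whenever $|q'-q|\le\tau$.

By Theorem 1, the length of this interval is at most $\limsup_T\sup\mathbb E(h_+-h_-)$. Lemma 4 shows that this tends to zero with $\tau$, which proves both convergence and continuity. Finally, $F_k(0)=0$, and $F_k(q)\to1$ as $q\to\infty$ because $\mathbb EZ^2\le dK/\kappa$. $\square$

With no probes, $V$ is deterministic, so $q_0(\alpha)=z_{\alpha/2}$. For general $k$, we next give an explicit correction that serves both point-wise and uniform intervals.

Let $\mathcal D$ be a set of pairs $(p,x)$ on which $\phi$ is not identically zero. Let $s_\alpha$ be the classical half-width, namely the $(1-\alpha)$-quantile, given the data, of
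$$\sup_{(p,x)\in\mathcal D}\big|\langle\nabla_\theta f(p,x;\hat\theta),\hat I_T^{-1/2}G\rangle\big|.$$
Put
$$\rho_k=\sqrt{K/\kappa}\,\big(\sqrt k+\sqrt{2\log(3/\alpha)}\big).$$

**Theorem 3.** *Under (U$_k$),*
$$\liminf_{T\to\infty}\inf_{\mathfrak M(T,N)}\Pr\big[\forall(p,x)\in\mathcal D:\ |f(p,x;\hat\theta)-f(p,x;\theta_0)|\le s_{\alpha/2}+\rho_k\hat\sigma_{px}\big]\ge1-\alpha .$$
*In particular, $q_k(\alpha)\le z_{\alpha/4}+\rho_k$.*

*Proof of Theorem 3.* Let $g$ range over the gradients $\nabla_\theta f(p,x;\theta_0)$ with $(p,x)\in\mathcal D$, and define
$$\Upsilon(s,V)=\sup_g\big\{|\langle g,V^{-1}s\rangle|-\rho_k(g^\top V^{-1}g)^{1/2}\big\}.$$
Let $c_\beta(V)$ be the $(1-\beta)$-quantile of $\sup_g|\langle g,V^{-1/2}G\rangle|$. A nonzero seminorm of $G$ has a continuous, strictly increasing distribution function on $[0,\infty)$. Thus $c_\beta(V)$ is continuous in $V$ and strictly decreasing in $\beta$.

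By compactness, $c_{\alpha/2}-c_{2\alpha/3}\ge2\tau$ on $\{\kappa I\preceq V\preceq KI\}$ for some $\tau>0$. By Lemma 1 and the delta method, failure of the band implies
$$\Upsilon(S_T,V_T)>c_{2\alpha/3}(V_T)+2\tau-o_P(1).$$

Now consider any strategy in the game. By Lemma 5, $\|O_n\|\le\sqrt\kappa\,\rho_k$ except with probability $\alpha/3$. On that event, $|\langle g,V^{-1}O_n\rangle|\le\rho_k(g^\top V^{-1}g)^{1/2}$ for all $g$.

Given the readings, $S-O_n$ is centered Gaussian with covariance $R\preceq V$. By Anderson's (1955) inequality,
$$\sup_g|\langle g,V^{-1}(S-O_n)\rangle|\le c_{2\alpha/3}(V)$$
except with probability $2\alpha/3$. Therefore $\Pr[\Upsilon(S,V)>c_{2\alpha/3}(V)]\le\alpha$.

Apply Theorem 1(a) to $h=\min\{1,(\Upsilon-c_{2\alpha/3})_+/\tau\}$ to obtain the first claim. The second is the case of a single pair, where $s_{\alpha/2}=z_{\alpha/4}\hat\sigma_{px}$. $\square$

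Our last theorem shows that the order $\sqrt k$ is necessary, and gives the constant for weak feedback. Let $\beta_k=\sup\mathbb EZ$ in the $k$-probe game. Under (U$_k$) and (L$_k$), Theorem 1 and uniform integrability show that $\beta_k$ is the limit of the worst-case mean of $\langle b(V_T),S_T\rangle$.

**Theorem 4.** *Let $\mathcal S=\mathcal S_\varepsilon$ and $k\le d-2$. Then*
$$\Big|\beta_k-\tfrac23\varepsilon\sqrt k\Big|\le C\varepsilon^2\sqrt k,\qquad\Big|q_k(\alpha)-\tfrac23\varepsilon\sqrt k\Big|\le C\varepsilon^2\sqrt k+C_\alpha,$$
*where $C$ is absolute and $C_\alpha$ depends only on $\alpha$. Consequently, $\beta_0<\beta_1<\dots<\beta_{d-2}$ whenever $\varepsilon\le c/d$, for an absolute constant $c>0$.*

The player's strategy is to tilt the information toward the score she has already seen, while probing orthogonally to that score.

*Proof of Theorem 4.* All constants in this proof are absolute. The case $k=0$ is immediate, so let $k\ge1$.

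Write $\Sigma_j=I+\varepsilon E_j$ with $\|E_j\|\le1$, and put $a_j=-(I-\frac12vv^\top)E_jv$. Then $\|a_j\|\le1$, and $a_j$ is known before $G_j$ is drawn. Expanding the inverse gives
$$b(V)=v+\frac\varepsilon n\sum_ja_j+O(\varepsilon^2).$$
Hence
$$Z=\frac\varepsilon n\sum_j\langle a_j,O_{j-1}\rangle+\Xi+O(\varepsilon^2)\|O_n\|,\tag{7}$$
where
$$\Xi=\langle b(V),S-O_n\rangle+\langle v,O_n\rangle+\frac\varepsilon n\sum_j\langle a_j,O_n-O_{j-1}\rangle .$$
The first inner product in $\Xi$ is conditionally centered, with variance $b(V)^\top Rb(V)\le1$. Each of the others is a martingale sum with variance at most $3/2$. So $\mathbb E\,\Xi=0$ and $\mathbb E\,\Xi^2\le C$.

*Upper bounds.* We have $|\langle a_j,O_{j-1}\rangle|\le\|O_{j-1}\|$ and $\frac1n\sum_j\sqrt{(j-1)/n}\le\frac23$. Lemma 5 with $K=1+\varepsilon$ and (7) give
$$\mathbb EZ\le\tfrac23\varepsilon\sqrt k+C\varepsilon^2\sqrt k.$$
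Lemma 5 also gives $\mathbb E(\|O_j\|-\sqrt{Kkj/n})_+\le C$. Therefore
$$\mathbb E\big(|Z|-\tfrac23\varepsilon\sqrt k-C\varepsilon^2\sqrt k\big)_+\le C,$$
and Markov's inequality bounds $q_k(\alpha)$ from above.

*Lower bounds.* Let $u_1$ be a unit vector orthogonal to $v$, and let $u_j=O_{j-1}/\|O_{j-1}\|$ for $j>1$. Play $E_j=-(vu_j^\top+u_jv^\top)$. Choose $P_j$ with range orthogonal to both $v$ and $u_j$, which is possible because $k\le d-2$.

Then $\Sigma_j^{1/2}P_j=P_j$. By induction, $O_j\perp v$ and $a_j=u_j$. Each increment of $O$ is orthogonal to its current value, so $n\|O_j\|^2\sim\chi^2_{kj}$.

As $n\to\infty$, the first term of (7) therefore converges in $L^1$ to
$$\varepsilon\int_0^1\sqrt{kt}\,dt=\tfrac23\varepsilon\sqrt k,$$
and $\|O_n\|\to\sqrt k$ in $L^1$. This bounds $\beta_k$ from below. For large $n$ it also gives
$$\mathbb E\big(\tfrac23\varepsilon\sqrt k-C\varepsilon^2\sqrt k-Z\big)_+\le C,$$
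so Markov's inequality bounds $q_k(\alpha)$ from below.

Finally, $\beta_k-\beta_{k-1}\ge\varepsilon/(3\sqrt k)-2C\varepsilon^2\sqrt k$, which is positive when $\varepsilon<1/(6Ck)$. $\square$

## 5. Conclusion and future directions

The counter in the example of Wang et al. is the basic unit of harmful feedback. In the limit, no system with $o(T^{(k+1)/2})$ states distorts likelihood inference more than $k$ counters that are re-aimed finitely many times. The cost for a demand interval is of order $\sqrt k$ standard errors, however many parameters the model has.

Three questions remain open. At the critical sizes $N\asymp T^{k/2}$, Theorem 1 only places the worst case between $\mathcal E_{k-1}$ and $\mathcal E_k$. Our limits keep $d$ fixed, and we do not know how fast $d$ may grow with $T$. Lastly, Theorem 3 requires bounds on $k$ and $K/\kappa$, and it would be useful to know when these can be inferred from sales records.

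## Proofs of Statements

### EC.1 Proof of Lemma 1

The observed information divided by $T$ is Lipschitz in $\theta$. At $\theta_0$ it differs from $V_T$ by an average of bounded martingale differences, which is $O_P(T^{-1/2})$. Hence the log-likelihood ratio of $\theta_0+u/\sqrt T$ to $\theta_0$ equals
$$\langle u,S_T\rangle-\tfrac12u^\top V_Tu+o_P(1),$$
uniformly over bounded $u$ and over systems.

The log-likelihood is concave, $V_T\succeq\kappa I$, and $\mathbb E\|S_T\|^2\le dK$. So with probability tending to one the maximizer exists, and in the variable $u$ it equals $V_T^{-1}S_T+o_P(1)$.

The Lipschitz property gives the second claim. The third follows from the delta method, because $\nabla_\theta f(p,x;\theta)$ is a positive multiple of $v$. $\square$

### EC.2 Proof of Corollary 1

Counting $k$ coordinates, with caps at a slowly growing multiple of $\sqrt T$, achieves $d-k+o(1)$.

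For the lower bound, let $k<d$. The stream is the score in the example of Sec. 2.2 with $\Sigma_t=I$. Thus $R_T\preceq I$ and $\operatorname{tr}R_T=d-k$ for any choice of projections. We may take $r(M_T)=\mathbb E[S_T\mid M_T]$, so all second moments are bounded.

Let $h(s)=\min\{\|s\|^2,L\}$, and approximate it by trigonometric polynomials as in the proof of Theorem 1. By Anderson's inequality, for every $o$,
$$\mathbb E_G\,h(o+R_T^{1/2}G)\ge\mathbb E_G\,h(R_T^{1/2}G)\ge d-k-\mathbb E\|G\|^4/L .$$
Lemma 3 now gives $\liminf_T\mathbb E\|S_T-r(M_T)\|^2\ge d-k-C/L$. Let $L\to\infty$. $\square$

### EC.3 Proof of Lemma 4

Write $Z^0=\langle b(V_T),S_T\rangle$. Fix $\vartheta\in(0,\frac12]$ and an integer $m$, and let $T$ be large. Put $t_j=\lceil(1-\vartheta^j)T\rceil$, and for $1\le j\le m$ put
$$Z^j=\langle b(V_{t_j}),S_{t_{j+1}}\rangle.$$
On $\{\kappa I/2\preceq V\preceq KI\}$, the map $b$ is Lipschitz and $\|b\|$ lies between positive constants. Therefore
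$$\mathbb E|Z^0-Z^j|\le C(\vartheta^j+\vartheta^{(j+1)/2})\le C\vartheta^{(j+1)/2}.$$

Given the history through $t_j$, the variable $Z^j$ has variance at least $c\vartheta^j$. By Burkholder's inequality, its fourth central moment is at most $C\vartheta^{2j}$. The Paley–Zygmund inequality for $(Z^j-q)^2$ then gives a constant $c_1>0$ such that the event
$$\{|Z^j-q|\le2c_1\vartheta^{j/2}\}$$
has conditional probability at most $1-c_1$. This event is determined by time $t_{j+1}$.

If $|Z^0-q|\le c_1\vartheta^{m/2}$, then either all $m$ of these events occur, or $|Z^0-Z^j|>c_1\vartheta^{j/2}$ for some $j$. The total probability is at most $(1-c_1)^m+Cm\sqrt\vartheta$. Choose $m$ large and then $\vartheta$ small. $\square$

### EC.4 Proof of Lemma 5

Given the past, $O_i-O_{i-1}$ is centered Gaussian, with a covariance $\Gamma\preceq(K/n)I$ of rank $k$. Summing traces gives the first claim.

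For $0<\lambda<n/K$, define $\lambda'$ by $1/\lambda'=1/\lambda-K/n$. Gaussian integration gives
$$\mathbb E\,e^{\lambda\|o+\Gamma^{1/2}G\|^2/2}=\det(I-\lambda\Gamma)^{-1/2}\,e^{\lambda o^\top(I-\lambda\Gamma)^{-1}o/2}\le(\lambda'/\lambda)^{k/2}e^{\lambda'\|o\|^2/2}.$$
Iterating over $j$ rounds yields
$$\mathbb E\,e^{\lambda\|O_j\|^2/2}\le(1-\lambda Kj/n)^{-k/2}\qquad\text{for }0<\lambda<n/(Kj).$$
Thus the moment generating function of $n\|O_j\|^2/(Kj)$ is dominated by that of $\chi_k^2$ at positive arguments.

The Chernoff bound of Laurent and Massart (2000, Lemma 1) uses only this function. It shows that the variable exceeds $k+2\sqrt{ku}+2u$ with probability at most $e^{-u}$. Since $k+2\sqrt{ku}+2u\le(\sqrt k+\sqrt{2u})^2$, the second claim follows. $\square$
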